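\documentclass[a4paper,10pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}\,}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The convergence rate of generalized Markov modulated Poisson processes:\\
the main term and the optimal remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the backward renewal times (ages) of $m$ dependent flows. Each intensity may depend on all the ages, but lies between two locally integrable functions of the age of its own flow. Suppose that the lower bounds define distributions with tails $O(t^{-k})$, $k>1$. We prove that, for every initial state, the distribution at time $t$ is within $Kt^{-(k-1/k)}$ in total variation of the stationary distribution conditioned on all ages being less than $t$. The constant $K$ is explicit. This determines the distance to stationarity up to $O(t^{-(k-1/k)})$, where an upper bound $O(t^{-(k-1)})$ was available before. The main term is largest for independent flows with the minimal intensities. The exponent $k-1/k$ is optimal already for $m=2$, and the exponential growth of $K$ in $m$ cannot be avoided in general. For ergodicity, finite means are enough.

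\noindent{\bf keywords:} Markov modulated Poisson process, convergence rate, total variation, Lorden's inequality, coupling method.
\end{abstract}

\section{Introduction}
In a Markov modulated Poisson process, the intensity of a flow of events is governed by the current state of a Markov chain. Zverkina \cite{Z20} proposed a generalization with $m$ flows, in which no flow has to be Poisson and each flow modulates all the others. Such models describe dependent servers or dependent elements of a reliability system.

The state of the system is the vector $X_t=(X_t^{(1)},\dots,X_t^{(m)})$ of backward renewal times, which we call \emph{ages}. The $i$-th age grows at unit speed and drops to zero with intensity $\lambda_i(X_t)$. All that is known about the dependence is that
\begin{equation}\label{two}
\varphi_i(x_i)\le\lambda_i(x)\le Q_i(x_i),\qquad x=(x_1,\dots,x_m),
\end{equation}
with locally integrable $\varphi_i\ge0$ and $Q_i$. Let $\zeta_i$ be a random variable with intensity (hazard rate) $\varphi_i$, and let $\sP_t^x$ be the distribution of $X_t$ given $X_0=x$. We write $|x|=\max_ix_i$ and $\|\mu-\mu'\|=\sup_{\sA}|\mu(\sA)-\mu'(\sA)|$.

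The main result of \cite{Z20} assumes that $\EE\zeta_i^k<\infty$ for some $k\ge2$ and that $\varphi_i>0$ on a half-line. It states that there is a stationary distribution $\sP$ and that
\begin{equation}\label{old}
\|\sP_t^x-\sP\|\le Kt^{-(k-1)}
\end{equation}
with a computable $K$. This does not tell how large the distance really is, or how the dependence affects it.

Our aim is to answer these two questions. Assume only that $\PP\{\zeta_i>t\}=O(t^{-k})$ for some $k>1$. Theorem~\ref{main} gives an explicit $K$ such that
\[
\bigl\|\sP_t^x-\sP(\,\cdot\mid\text{all ages are less than }t)\bigr\|\le Kt^{-(k-1/k)}
\]
for all $t$ above an explicit threshold. It follows (Corollary~\ref{cor}) that
\[
\|\sP_t^x-\sP\|=\sum_{i=1}^m\sP\{x_i\ge t\}+O\bigl(t^{-(k-1/k)}\bigr),
\qquad \sP\{x_i\ge t\}\le\frac{\EE(\zeta_i-t)^+}{\EE\zeta_i}.
\]
The remainder is of smaller order than the whole bound \eqref{old}. The bound for the main term does not involve the $Q_i$, is additive in the flows, and is attained for $\lambda_i=\varphi_i$.

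For every $k>1$, the remainder cannot be improved by any prescribed factor tending to zero, even for two flows with bounded intensities (Theorem~\ref{sharp}). For flows with common bounds $\varphi$ and $Q$ our constant grows at most exponentially in $m$, and such growth is unavoidable (Theorem~\ref{dim}). Ergodicity itself holds as soon as all $\EE\zeta_i$ are finite (Theorem~\ref{erg}). The generalized intensities of \cite{Z20}, which may contain $\delta$-functions, are covered as well, provided that the distributions of the $\zeta_i$ are spread out.

\section{Preliminary considerations}
We first recall what is known.

1. For a regenerative process whose cycle length is spread out and has a finite $k$-th moment, the order $t^{-(k-1)}$ is classical \cite{Asm,Thor}. For countable Markov chains, two copies started from fixed states approach each other faster by one power of $t$ \cite{Pit}.

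2. For one renewal process with an absolutely continuous component and a finite $k$-th moment, Rogozin \cite{Rog} showed that the first correction in the renewal theorem is an integrated tail, with remainder $o(t^{-\min\{k,2k-2\}})$. Sarig \cite{Sar} and Gou\"ezel \cite{Gou} found main terms of the same kind for correlations in dynamical systems. Tails of the stationary distribution are also a standard source of lower bounds in total variation \cite{Hai,BM}. So the form of our main term is to be expected. The remainder differs from the classical one, since $k-1/k<\min\{k,2k-2\}$ for $k>1$.

3. For dependent flows, the approach of \cite{Z20} was continued in \cite{Z21,Z23}; the polynomial bound in \cite{Z23} again has the form \eqref{old} with $k\ge2$. The related versions of Lorden's inequality \cite{Lor} are studied in \cite{KZ}. Veretennikov \cite{Ver} proved polynomial recurrence of a two-element system by means of Lyapunov functions.

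The argument in \cite{Z20} is presented as a scheme, and it makes different flows of one system renew at the same instant. With ordinary intensities this event has probability zero, so that step changes the joint distribution of the ages. We take the model from \cite{Z20}, but none of its results.

Our coupling uses the two lemmas below. They combine Nummelin's splitting \cite{Num} with the idea of attaching an i.i.d.\ random range to every step, which we take from Comets, Fern\'andez and Ferrari \cite{CFF}.

\subsection{A splitting lemma}
\begin{lemma}\label{split}
Let $\TT$ be a Markov kernel on a standard Borel space, $C\subset D_0\subset D_1\subset\cdots$ measurable sets, $\nu$ a probability measure on $C$, and $0<a_0\le a_1\le\cdots\to1$. Suppose that
\begin{equation}\label{hyp}
\TT(y,D_j)\ge a_j\ \text{ for all }y,j;\qquad \TT(y,\cdot)\ge a_0\nu\ \text{ for }y\in C.
\end{equation}
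Let $L\in\{0,1,\dots\}$ satisfy $\PP\{L\le j\}=a_j$, and let $V$ be uniform on $[0,1]$ and independent of $L$. Then there are measurable maps $\psi,\psi_0$ such that:

1. for every $y$, $\psi(y,L,V)$ has distribution $\TT(y,\cdot)$ and lies in $D_L$ a.s.;

2. $\psi(y,0,v)=\psi_0(v)$ for all $y\in C$, and $\psi_0(V)$ has distribution $\nu$.
\end{lemma}
\begin{proof}
Put $\pi_l=\PP\{L=l\}$, and skip the indices with $\pi_l=0$. Let $\TT^{(0)}(y,\cdot)$ be $\nu$ for $y\in C$, and the normalized restriction of $\TT(y,\cdot)$ to $D_0$ otherwise. Then $\pi_0\TT^{(0)}\le\TT$. Suppose that $\mathsf R_l=\TT-\sum_{j<l}\pi_j\TT^{(j)}$ is non-negative. We have $\mathsf R_l(y,D_l)\ge a_l-a_{l-1}=\pi_l$. Hence, if $\TT^{(l)}(y,\cdot)$ is the normalized restriction of $\mathsf R_l(y,\cdot)$ to $D_l$, then $\mathsf R_{l+1}\ge0$. The mass of $\mathsf R_l$ tends to zero, so $\TT=\sum_l\pi_l\TT^{(l)}$. It remains to represent each $\TT^{(l)}(y,\cdot)$ as the distribution of a measurable function of $(y,V)$, using a single function $\psi_0$ for $l=0$, $y\in C$.
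\end{proof}

\subsection{A renewal set of coupling epochs}
Let $\widehat L_1,\widehat L_2,\dots$ be i.i.d.\ with values in $\{0,1,\dots\}$, and let $\varkappa=\prod_{j\ge0}\PP\{\widehat L_1\le j\}$ be positive. Put
\begin{equation}\label{R}
\sR=\{n\ge0:\ \widehat L_j\le n-j\text{ for all }1\le j\le n\},
\end{equation}
$u_n=\PP\{n\in\sR\}$ and $f(n)=\PP\{\sR\cap(0,n]=\varnothing\}$. Thus $0\in\sR$ and $u_0=f(0)=1$.

\begin{lemma}\label{ren}
We have $u_n\downarrow\varkappa$ and $\sum_nf(n)\le1/\varkappa$. For integers $0\le s\le n$,
\begin{equation}\label{gap}
\PP\{\sR\cap(s,n]=\varnothing\}\le\sum_{j=0}^sf(n-j).
\end{equation}
If $\PP\{\widehat L_1\ge j\}\le Aj^{-k}$ for all $j\ge1$, then for all $n\ge1$
\begin{equation}\label{B}
f(n)\le ABn^{-k},\qquad\text{where }B=\sum_{l\ge1}l^{k+1}(1-\varkappa)^{l-1}.
\end{equation}
\end{lemma}
\begin{proof}
By independence, $u_n=\prod_{j<n}\PP\{\widehat L_1\le j\}$. On the event $\{n\in\sR\}$, the set $(\sR-n)\cap[0,\infty)$ is the set \eqref{R} built from $\widehat L_{n+1},\widehat L_{n+2},\dots$ Decomposing by the last point of $\sR$ in $[0,s]$, we see that the left side of \eqref{gap} equals $\sum_{j=0}^su_jf(n-j)$. This proves \eqref{gap}. For $s=n$ it gives $\sum_{j=0}^nu_jf(n-j)=1$, whence $\sum_nf(n)\le1/\varkappa$.

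Subtracting these identities for $n$ and $n-1$, we get $f(n)=\sum_{j=1}^n\delta_jf(n-j)$, where
\[
0\le\delta_j=u_{j-1}-u_j\le\PP\{\widehat L_1\ge j\},\qquad\sum_{j\ge1}\delta_j=1-\varkappa.
\]
Therefore $f(n)=\sum_{l\ge1}\sum_{j_1+\dots+j_l=n}\delta_{j_1}\cdots\delta_{j_l}$. In each product some index is at least $n/l$. So the inner sum is at most $l(1-\varkappa)^{l-1}A(l/n)^k$.
\end{proof}

\section{An inequality of Lorden's type}
\subsection{Notation and assumptions}
We define the process in a way that treats ordinary and generalized intensities together. For each $i=1,\dots,m$ we are given:
\begin{itemize}
\item the distribution $\Phi_i$ of a random variable $\zeta_i\in(0,\infty)$; we put $\bPhi_i(s)=\PP\{\zeta_i>s\}$ for all real $s$;
\item a measure $M_i$ on $(0,\infty)$ with $M_i(0,s]<\infty$ for all $s$;
\item a Borel function $p_i:[0,\infty)^m\to[0,1]$.
\end{itemize}

\begin{definition}\label{model}
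A \emph{ticket} of the $i$-th flow consists of a \emph{lifetime} with distribution $\Phi_i$ and an independent Poisson process of \emph{shocks} on the age axis, with mean measure $M_i$. Each flow has an i.i.d.\ stack of tickets, and the stacks are independent. At every renewal the age of the flow is set to zero and the flow takes its next ticket. The new period ends when the age reaches the lifetime, or earlier, at the first \emph{accepted} shock. A shock met at time $t$ is accepted with probability $p_i(X_{t-})$, by means of an independent uniform mark.

The state space is $\mathscr X=\{x\in[0,\infty)^m:\bPhi_i(x_i)>0\text{ for all }i\}$. If $X_0=x$, the $i$-th flow starts with an additional independent ticket, whose lifetime is conditioned to exceed $x_i$ and whose shocks at ages $\le x_i$ are ignored.
\end{definition}

\begin{remark}
If $\Phi_i$ has intensity $\varphi_i$ and $M_i(\dd s)=(Q_i-\varphi_i)(s)\,\dd s$, then the $i$-th flow has intensity $\varphi_i(x_i)+p_i(x)(Q_i-\varphi_i)(x_i)$. Every Borel function $\lambda_i$ satisfying \eqref{two} has this form. Atoms of $\Phi_i$ and $M_i$ correspond to $\delta$-functions in the intensities.
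\end{remark}

\noindent{\bf Assumptions}
\begin{enumerate}
\item Each $\Phi_i$ is spread out, i.e.\ some convolution power of it is not singular.
\item $\EE\zeta_i<\infty$ for all $i$.
\item For some $k>1$, $\bPhi_i(t)=O(t^{-k})$ for all $i$.
\end{enumerate}
Assumption 1 is automatic for ordinary intensities, and Assumption 3 implies Assumption 2. The hypotheses of \cite{Z20} imply all three.

Let $\gamma_i>0$ be the minimum of the lifetime and the first shock on a ticket, and let $\gamma_{i,1},\gamma_{i,2},\dots$ be its values along the $i$-th stack. For $s>0$ put
\[
N_i(s)=\min\{l:\gamma_{i,1}+\dots+\gamma_{i,l}\ge s\},\qquad H_i(s)=\frac{2s}{\EE\min\{\gamma_i,s\}}\ge2.
\]
The period with the $l$-th ticket lasts at least $\gamma_{i,l}$. So, whatever the other flows do, the $i$-th flow has at most $N_i(s)$ renewals in $(0,s]$. In particular, there is no explosion. Wald's identity for the variables $\min\{\gamma_{i,l},s\}$ gives $\EE N_i(s)\le H_i(s)$. By the same identity, for every measurable set $\mathscr T$ of tickets,
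\begin{equation}\label{wald}
\PP\{\text{one of the first $N_i(s)$ tickets is in }\mathscr T\}\le H_i(s)\,\PP\{\text{a ticket is in }\mathscr T\}.
\end{equation}

Let $Z_t$ be the vector of lifetimes on the tickets in use at time $t$. The unused tickets and the shocks not yet reached are independent of the past. Hence $Y_t=(X_t,Z_t)$ is a Markov process on $\{(x,z):0\le x_i<z_i\text{ for all }i\}$. We denote its transition kernels by $\TT_t$. A distribution of $(x,z)$ is called \emph{canonical} if, given $x$, the $z_i$ are independent with distributions $\PP\{\zeta_i\in\cdot\mid\zeta_i>x_i\}$. In Definition~\ref{model} the distribution of $Y_0$ is canonical.

\begin{lemma}\label{can}
If the distribution of $Y_0$ is canonical, then so is the conditional distribution of $Y_t$ given $(X_s,\,s\le t)$. In particular, $X_t$ is a Markov process.
\end{lemma}
\begin{proof}
Condition on $X_0$ and fix one ticket number for each flow. Let $z_1,\dots,z_m$ be the lifetimes on these tickets. Replace them by $\infty$ and call the resulting process $X^*$; it is independent of $z_1,\dots,z_m$. The chosen tickets are in use at time $t$ for $X$ if and only if they are in use for $X^*$ and $z_i>X_t^{*(i)}$ for all $i$. In that case $X=X^*$ on $[0,t]$. So, given the ticket numbers and the path, the $z_i$ are independent and are conditioned only to exceed $X_t^{(i)}$.
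\end{proof}

\subsection{The stationary backward renewal times}
\begin{lemma}\label{age}
Let $\sP$ be any stationary distribution of $X_t$. Under $\sP$ the age $x_i$ has a density $w_i(s)\bPhi_i(s)$, where $w_i$ is non-increasing and $w_i\le H_i(h)/h$ for every $h>0$. If $\EE\zeta_i<\infty$, then
\begin{equation}\label{lorden}
\sP\{x_i\ge t\}\le\frac{\EE(\zeta_i-t)^+}{\EE\zeta_i},\qquad t\ge0,
\end{equation}
with equality if $p_i\equiv0$. If also $q=M_i(0,\infty)<\infty$, then $w_i\ge e^{-q}/\EE\zeta_i$ wherever $\bPhi_i>0$.
\end{lemma}
\begin{proof}
On the interval $J=\{s\ge0:\bPhi_i(s)>0\}$ consider the locally finite measure $\omega(\dd s)=\sP\{x_i\in\dd s\}/\bPhi_i(s)$. Run the stationary process. The event $\{X_u^{(i)}\ge u\}$ means that the flow has no renewal in $(0,u]$, and on it $X_u^{(i)}=X_0^{(i)}+u$. Given $X_0=x$, its probability is $\bPhi_i(x_i+u)/\bPhi_i(x_i)$ times a factor from $[e^{-q},1]$; here $q=\infty$ is allowed. By stationarity,
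\begin{equation}\label{shift}
e^{-q}\omega(\sA)\le\omega(\sA+u)\le\omega(\sA)\qquad\text{if }u>0\text{ and }\sA,\ \sA+u\subset J.
\end{equation}
Cutting $(0,h]$ into $n$ equal parts, we also get $n\,\sP\{x_i<h/n\}\le\EE N_i(h)\le H_i(h)$. In particular, $\omega\{0\}=0$.

By \eqref{shift}, the monotone function $s\mapsto\omega[0,s)$ is midpoint concave, hence concave, and it is continuous at zero. Its right derivative $w_i$ is therefore a non-increasing density of $\omega$. Since $\bPhi_i(0+)=1$, we have $w_i(0)\le H_i(h)/h$.

For $t\in J$, monotonicity gives
\[
\sP\{x_i\ge t\}\le w_i(t)\int_t^\infty\bPhi_i(s)\,\dd s,\qquad
1-\sP\{x_i\ge t\}\ge w_i(t)\int_0^t\bPhi_i(s)\,\dd s.
\]
Eliminating $w_i(t)$, we obtain \eqref{lorden}; for $t\notin J$ both sides vanish. The left inequality in \eqref{shift} gives $w_i\ge e^{-q}w_i(0)$ on $J$, and $1=\int w_i\bPhi_i\le w_i(0)\EE\zeta_i$. Finally, if $p_i\equiv0$, we may take $M_i=0$. Then $w_i$ is constant, and \eqref{lorden} is an equality.
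\end{proof}

\begin{remark}
Integration of \eqref{lorden} gives $\int x_i^N\,\dd\sP\le\EE\zeta_i^{N+1}/((N+1)\EE\zeta_i)$ for $N>0$. This is a sharp stationary counterpart of the generalized Lorden inequality used in \cite{Z20}. It does not involve the upper bound for the intensity.
\end{remark}

\section{The generalized Markov modulated Poisson process}
Throughout this section Assumptions 1 and 2 hold. We begin by choosing a time step $h$ for which Lemma~\ref{split} applies to $\TT_h$.

Given $b>0$, call a ticket \emph{clean} if its lifetime is at most $b$ and it has no shock up to that lifetime. Put
\[
F_i(\dd s)=\PP\{\text{clean, lifetime}\in\dd s\}=\one\{s\le b\}\,e^{-M_i(0,s]}\,\Phi_i(\dd s),\qquad U_i=\sum_{l\ge0}F_i^{*l}.
\]

\begin{lemma}\label{bh}
There exist $b>0$, $h\ge2b$ and $\beta_i>0$ such that $U_i(\dd s)\ge\beta_i\,\dd s$ on $[h-2b,h]$ for all $i$.
\end{lemma}
\begin{proof}
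Let $\Phi_i^{*l}$ be non-singular. Then $F_i^{*l}$ is non-singular for all large $b$; fix one $b$ for all $i$. So $F_i^{*l}(\dd s)\ge g(s)\,\dd s$ for a bounded $g\ge0$ with $\int g>0$. The function $g*g$ is continuous, and it is positive on some interval $(a,a')$. Then $g^{*2j}$ is continuous and positive on $(ja,ja')$, and these intervals cover a half-line. Thus $\sum_{j\ge1}g^{*2j}$ is bounded away from zero on compact subsets of this half-line. Any sufficiently large $h$ will do.
\end{proof}

Fix such $b,h,\beta_i$. Write $N_i=N_i(h)$ and $H_i=H_i(h)$, and define
\begin{equation}\label{const}
\begin{gathered}
\varepsilon_i=\beta_ie^{-M_i(0,b]}\int s\,F_i(\dd s),\\
a_j=\prod_{i=1}^m\max\bigl\{\varepsilon_i,\,1-H_i\bPhi_i((j-1)h)\bigr\},\qquad
\varkappa=\prod_{j\ge0}a_j^2.
\end{gathered}
\end{equation}
Then $a_0=\prod_i\varepsilon_i$, and $\varkappa>0$ by Assumption 2. None of these numbers depends on the functions $p_i$. Put
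\begin{align*}
C&=\{(x,z):z_i\le b\text{ for all }i\},\\
D_j&=\{(x,z):z_i\le\max\{b,(j-1)h\}\text{ for all $i$ with }x_i<h\}.
\end{align*}
Let $\nu_i$ be the probability measure proportional to $\one\{0\le x_i<z_i\}\,\dd x_i\,F_i(\dd z_i)$, and let $\nu=\nu_1\otimes\dots\otimes\nu_m$. Note that $\nu(C)=1$.

\begin{lemma}\label{minor}
The kernel $\TT=\TT_h$ satisfies \eqref{hyp}.
\end{lemma}
\begin{proof}
Let $Y_0=(x,z)\in C$. For each $i$ consider the ordinary renewal process with delay $d=z_i-x_i\le b$ whose periods are the lifetimes in the $i$-th stack. Consider the event that the initial ticket has no shock in $(x_i,z_i]$ and that all tickets taken by this renewal process in $(0,h]$ are clean. On this event the $i$-th flow coincides with the renewal process up to time $h$. The age and the lifetime at time $h$ are then $(h-d-s,z')$, where $(s,z')$ has a sub-probability distribution not less than
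\[
e^{-M_i(0,b]}\,\one\{0\le h-d-s<z'\}\,U_i(\dd s)\,F_i(\dd z').
\]
Only $s\in[h-2b,h]$ occur here, so by Lemma~\ref{bh} the image of this measure is at least $\varepsilon_i\nu_i$. These events and renewal processes are independent for different $i$. Hence $\TT_h((x,z),\cdot)\ge a_0\nu$.

Now let $Y_0$ be arbitrary. If $X_h^{(i)}<h$, then the ticket in use is among the first $N_i$ of the stack. So $Y_h\in D_j$ provided that, for every $i$, the first $N_i$ lifetimes are at most $\max\{b,(j-1)h\}$. These $m$ events are independent. By \eqref{wald}, the $i$-th one has probability at least $1-H_i\bPhi_i((j-1)h)$. It also occurs if the first $N_i$ tickets are clean. On a clean ticket $\gamma_i$ equals the lifetime, so this has probability
\[
\int_{[0,h)}F_i[h-s,\infty)\,U_i(\dd s)\ge\beta_i\int_0^bF_i[u,\infty)\,\dd u\ge\varepsilon_i.\qedhere
\]
\end{proof}

Take $\psi$ and $(L,V)$ from Lemma~\ref{split}. Let $(L_n,V_n)$ and $(L_n',V_n')$, $n\ge1$, be independent copies of $(L,V)$, independent of the initial states. Put $\widehat L_n=\max\{L_n,L_n'\}$ and define $\sR$ by \eqref{R}. Since $\PP\{\widehat L_n\le j\}=a_j^2$, Lemma~\ref{ren} applies with $\varkappa$ from \eqref{const}.

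We say that the $n$-th step is \emph{driven} by $(l,v)$ if $Y_{nh}=\psi(Y_{(n-1)h},l,v)$. Suppose that every step is driven by one of the two pairs with index $n$, and that the choice is determined by the past. Then $(Y_{nh})$ is a Markov chain with kernel $\TT_h$. For such a chain put
\begin{equation}\label{SW}
S=\min\{n\ge1:|X_{nh}|<nh\},\qquad W=\Bigl\lceil\max_i\,(Z_0^{(i)}-X_0^{(i)})/h\Bigr\rceil.
\end{equation}
So $S$ is the first step by which every flow has been renewed. Almost surely, $S\le W$ and $\{S\le n\}=\{|X_{nh}|<nh\}$.

\begin{lemma}\label{meet}
Almost surely, if $n\in\sR$ and $n>S$, then $Y_{(n-1)h}\in C$ and $L_n=L_n'=0$.
\end{lemma}
\begin{proof}
The equality $\widehat L_n=0$ is a part of \eqref{R}. Consider the period of the $i$-th flow in progress at time $(n-1)h$, and let $z$ be its lifetime. Since $S\le n-1$, it began in $((j-1)h,jh]$ for some $1\le j\le n-1$. At time $jh$ its age was less than $h$, and $Y_{jh}\in D_{\widehat L_j}\subset D_{n-j}$. Hence $z\le\max\{b,(n-1-j)h\}$. But $z$ exceeds the current age, which is at least $(n-1-j)h$. So $z\le b$.
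\end{proof}

\subsection{Ergodicity of the process $X_t$}
\begin{theorem}\label{erg}
Under Assumptions 1 and 2, the process $X_t$ has a unique stationary distribution $\sP$, and $\|\sP_t^x-\sP\|\to0$ for all $x\in\mathscr X$. Moreover, $\sP\{|x|<b\}\ge\varkappa$.
\end{theorem}
\begin{proof}
Drive all steps by the pairs $(L_n,V_n)$. First let $Y_0$ have distribution $\nu$. Then $Y_0\in C$ and $S=1$. By Lemma~\ref{meet}, $Y_{nh}=\psi_0(V_n)$ for all $n\in\sR\setminus\{0\}$. The variable $\psi_0(V_n)$ has distribution $\nu$ and is independent of $\{n\in\sR\}$ and of the later pairs. Decomposition by the last point of $\sR$ in $[0,n]$ gives
\[
\nu\TT_{nh}=\sum_{j=0}^nu_{n-j}\Gamma_j,\qquad\Gamma_j=\PP\{Y_{jh}\in\cdot\,,\ \sR\cap(0,j]=\varnothing\}.
\]
The mass of $\Gamma_j$ is $f(j)$. By Lemma~\ref{ren}, $\nu\TT_{nh}$ converges in total variation to $\widetilde\sP=\varkappa\sum_j\Gamma_j\ge\varkappa\nu$. The limit is invariant for $\TT_h$.

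Two chains with arbitrary initial distributions, driven by the same pairs, coincide from the first point of $\sR$ that exceeds both their values of $W$. The set $\sR$ is a.s.\ infinite, because $f(n)\to0$. Hence $\|\mu\TT_{nh}-\widetilde\sP\|\to0$ for every $\mu$. The measure $\widetilde\sP\TT_s$ is also invariant for $\TT_h$, so it equals $\widetilde\sP$. Thus $\|\mu\TT_t-\widetilde\sP\|$ is non-increasing in $t$ and tends to zero.

A total variation limit of canonical distributions is canonical. So $\widetilde\sP$ is canonical by Lemma~\ref{can}, and its $x$-marginal $\sP$ has all the stated properties.
\end{proof}

\begin{remark}
Both assumptions are necessary when $p_i\equiv0$. In this case the proof of Lemma~\ref{age} shows that a stationary age has a density proportional to $\bPhi_i$, which forces $\EE\zeta_i<\infty$. And if $\Phi_i$ is not spread out, the age started from zero has a singular distribution at all times.
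\end{remark}

\subsection{The polynomial convergence rate}
Put
\[
\theta(t)=\sP\{|x|\ge t\},\qquad\sP^{<t}=\sP(\,\cdot\mid|x|<t),\qquad\alpha=k-\frac1k.
\]
By Theorem~\ref{erg}, $\sP^{<t}$ is defined for $t\ge b$.

\begin{theorem}\label{main}
Let Assumptions 1 and 3 hold. Then for every $x\in\mathscr X$ and all $t\ge2h$,
\begin{equation}\label{mainineq}
\|\sP_t^x-\sP^{<t}\|\le Kt^{-(k-1/k)},\qquad K=\Bigl(7+4k+\frac{k2^k}{k-1}\Bigr)(4h)^\alpha A^2B.
\end{equation}
Here $B$ is given by \eqref{B} and \eqref{const}, and
\[
A=c\sum_{i=1}^m\Bigl(\frac{2kH_i}{k-1}+\frac1{\bPhi_i(x_i)}\Bigr),\qquad
c=\max_i\,\sup_{j\in\{1,2,\dots\}}j^k\,\bPhi_i((j-2)h).
\]
In particular, $K$ does not depend on the functions $p_i$.
\end{theorem}
\begin{proof}
Put $n=\lfloor t/h\rfloor\ge2$, $v=n/2$ and $r=\lfloor v^{1/k}\rfloor$. Then $1\le r\le v$, $r\ge v^{1/k}/2$ and $v\ge t/(4h)$. Note also that $A,B\ge1$.

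\emph{Step 1: the coupling.} Let $Y_0$ have the stationary distribution $\widetilde\sP$. Let $Y_0'$ be independent of it and canonical, with $X_0'=x$. Let $S,W$ and $S',W'$ be the variables \eqref{SW} for the two chains, and $W^*=\max\{W,W'\}$.

Drive $Y'$ by the pairs $(L_j',V_j')$. Drive $Y$ by $(L_j,V_j)$ for $j\le S$, and by $(L_j',V_j')$ for $j>S$. For the last transition, from $nh$ to $t$, apply to both chains the same function of the state and of one new uniform variable. This construction has two properties.
\begin{itemize}
\item $S$ is a function of $Y_0$ and of the pairs $(L_j,V_j)$. Hence $S$ is independent of $X_t'$.
\item If $\sR$ has a point in $(\max\{S,S'\},n]$, then $X_t=X_t'$. This follows from Lemma~\ref{meet}.
\end{itemize}

Ages grow at most at unit speed, so $\{S\le n\}\subset\{|X_t|<t\}$. By stationarity, the difference of these events has probability $\Delta=\sP\{nh\le|x|<t\}$. So for every Borel set $\sA$,
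\begin{align*}
(1-\theta(t))\,\sP^{<t}(\sA)&=\PP\{X_t\in\sA,\ S\le n\}+e_1,\\
(1-\theta(t))\,\sP_t^x(\sA)&=\PP\{X_t'\in\sA,\ S\le n\}+e_2,
\end{align*}
with $e_1,e_2\in[0,\Delta]$; the second line uses the independence. Therefore
\[
R:=(1-\theta(t))\,\|\sP_t^x-\sP^{<t}\|\le\Delta+\PP\{S\le n,\ X_t\ne X_t'\}.
\]
On the last event, either $n-r<S\le n$, or $S'>n-r$, or $\sR$ has no point in $(\min\{W^*,n-r\},n]$. The first case has probability $\sP\{(n-r)h\le|x|<nh\}$. For the third case we use \eqref{gap} and the independence of $W^*$ and $\sR$. This gives
\begin{equation}\label{key}
R\le\sP\{(n-r)h\le|x|<t\}+\PP\{W'\ge n-r\}+\sum_{j=0}^{n-r}\PP\{W^*\ge j\}\,f(n-j).
\end{equation}

\emph{Step 2: tail bounds.} Let $j\ge1$ be an integer. By \eqref{const},
\[
\PP\{\widehat L_1\ge j\}=1-a_{j-1}^2\le2\sum_iH_i\bPhi_i((j-2)h)\le Aj^{-k}.
\]
So $f(j)\le ABj^{-k}$ by Lemma~\ref{ren}. By Lemma~\ref{age},
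\[
\sP\{jh\le|x|<(j+1)h\}\le\sum_iH_i\bPhi_i(jh)\le Aj^{-k}.
\]
Both initial distributions are canonical. Hence
\begin{align*}
\PP\{W'\ge j\}&\le\sum_i\frac{\bPhi_i(x_i+(j-1)h)}{\bPhi_i(x_i)}\le cj^{-k}\sum_i\frac1{\bPhi_i(x_i)}\le Aj^{-k},\\
\PP\{W\ge j\}&\le\sum_i\frac{H_i}h\int_0^\infty\bPhi_i(s+(j-1)h)\,\dd s
\le c\sum_iH_i\sum_{l>j}l^{-k}\le\frac{cj^{1-k}}{k-1}\sum_iH_i.
\end{align*}
Together these give $\PP\{W^*\ge j\}\le Aj^{1-k}$.

\emph{Step 3: summation.} Since $n-r\ge v$, the first two terms of \eqref{key} add up to at most $(r+2)Av^{-k}\le3Av^{-\alpha}$.

We split the sum at $j=v$. As $k+1/k\ge2$, we have $j^{1-k}\le j^{1/k-1}$ for $j\ge1$. The terms with $j\le v$ therefore contribute at most
\[
ABv^{-k}\Bigl(1+A\sum_{1\le j\le v}j^{1/k-1}\Bigr)\le ABv^{-k}\bigl(1+kAv^{1/k}\bigr)\le2kA^2Bv^{-\alpha}.
\]
The terms with $j>v$ contribute at most
\[
Av^{1-k}\cdot AB\sum_{l\ge r}l^{-k}\le\frac k{k-1}A^2B\,v^{1-k}r^{1-k}\le\frac{k2^{k-1}}{k-1}A^2Bv^{-\alpha}.
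\]
Thus $R\le\bigl(3+2k+\frac{k2^{k-1}}{k-1}\bigr)A^2Bv^{-\alpha}$.

Write $d=\|\sP_t^x-\sP^{<t}\|$ and $\theta=\theta(t)$. Then $d=R+\theta d=R+\theta R+\theta^2d\le2R+\theta^2$. Also $\theta\le\PP\{S>n\}\le Av^{1-k}$ and $2k-2\ge\alpha$, so $\theta^2\le A^2v^{-\alpha}$. Since $v\ge t/(4h)$, this proves \eqref{mainineq}.
\end{proof}

\begin{corollary}\label{cor}
Let Assumptions 1 and 3 hold. For every $x\in\mathscr X$ and all $t\ge2h$,
\begin{gather}
\bigl|\,\|\sP_t^x-\sP\|-\theta(t)\,\bigr|\le Kt^{-(k-1/k)},\label{c1}\\
\|\sP_t^x-\sP\|\le\sum_{i=1}^m\frac{\EE(\zeta_i-t)^+}{\EE\zeta_i}+Kt^{-(k-1/k)}.\label{c2}
\end{gather}
As $t\to\infty$,
\begin{equation}\label{c3}
\|\sP_t^x-\sP\|=\sum_{i=1}^m\sP\{x_i\ge t\}+O\bigl(t^{-(k-1/k)}\bigr).
\end{equation}
If all $p_i\equiv0$, the sums in \eqref{c2} and \eqref{c3} are equal.
\end{corollary}
\begin{proof}
We have $\|\sP-\sP^{<t}\|=\theta(t)$, which gives \eqref{c1}. Lemma~\ref{age} then gives \eqref{c2} and the last assertion. By Bonferroni's inequality, \eqref{c3} will follow from
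\begin{equation}\label{pair}
\sP\{x_i\ge t,\ x_{i'}\ge t\}=O(t^{2-2k}),\qquad i\ne i'.
\end{equation}
Start the process from $0$, and give each flow a new independent stack on each interval $((j-1)h,jh]$. This does not change the distribution of the process. Suppose that $X_{nh}^{(i)}\ge t$. Then either the initial lifetime exceeds $nh$, or for some $l>t/h-1$ one of the first $N_i$ tickets of the stack number $n-l$ has lifetime greater than $lh$. This event depends only on the tickets of the $i$-th flow. By \eqref{wald}, its probability is at most
\[
\bPhi_i(nh)+H_i\sum_{l>t/h-1}\bPhi_i(lh)=\bPhi_i(nh)+O(t^{1-k}).
\]
Multiplying the bounds for $i$ and $i'$ and letting $n\to\infty$, we get \eqref{pair}.
\end{proof}

\begin{remark}
If $\EE\zeta_i^k<\infty$, as in \cite{Z20}, then $\EE(\zeta_i-t)^+\le t^{1-k}\EE(\zeta_i^k;\zeta_i>t)$, and the right side of \eqref{c2} is $o(t^{-(k-1)})$. Strong additional intensities can make $\theta(t)$ smaller than the remainder. In that case \eqref{c1} is only the upper bound $O(t^{-(k-1/k)})$.
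\end{remark}

\subsection{About the optimality of the exponent $k-1/k$}
The next example shows where the term $1/k$ comes from. While one flow passes through a period of length of order $t$, a second flow has enough attempts to reach an age of order $t^{1/k}$. The dependence can end the long period exactly then. The second flow keeps a trace of the long period for a further time of order $t^{1/k}$.

\begin{theorem}\label{sharp}
Let $k>1$, and let $\chi(t)>0$ tend to zero as $t\to\infty$. There is a process with $m=2$ and
\[
\frac k{1+x_i}\le\lambda_i(x)\le\frac k{1+x_i}+1,
\]
so that $\bPhi_i(t)=(1+t)^{-k}$, for which
\[
\limsup_{t\to\infty}\frac{\|\sP_t^0-\sP\|-\theta(t)}{\chi(t)\,t^{-(k-1/k)}}=\infty.
\]
In particular, the exponent $k-1/k$ cannot be increased in \eqref{mainineq}, \eqref{c1} or \eqref{c3}.
\end{theorem}
\begin{proof}
We may assume that $\chi(t)\ge1/t$. Put $\Lambda=6+2\cdot3^k/(k-1)$ and $t_0=0$. Choose successively $r_n\ge1$ and $t_n=r_n^k$, $n\ge1$, so that
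\[
r_{n+1}>4r_n,\qquad t_n>\Lambda t_{n-1},\qquad n\chi(t_n)\le e^{-\Lambda t_{n-1}}.
\]
Let $M_1$ and $M_2$ be Lebesgue measure, and let $p_1,p_2$ be the indicators
\begin{align*}
p_1(x)&=\one\{t_n<x_1\le\Lambda t_n\text{ and }x_2\ge2r_n\text{ for some }n\ge1\},\\
p_2(x)&=\one\{r_n\le x_2<2r_n\text{ and }x_1\le t_n\text{ for some }n\ge1\}.
\end{align*}
The intensities are bounded, and $X_t$ is a strong Markov process. Put $b_0=4^{1/(k-1)}$. By \eqref{lorden}, $\sP\{|x|<b_0\}\ge1-2(1+b_0)^{1-k}\ge1/2$.

Fix a large $n$, and write $t=t_n$, $r=r_n$, $\rho=e^{-\Lambda t_{n-1}}$. Then $b_0\le r$ and $4r<t$. Below, $c_1,c_2>0$ and the constants in $O(\cdot)$ depend only on $k$. We compare the two probabilities of the set
\[
G=\{x:x_2\ge2r,\ |x|<t\}.
\]

\emph{An upper bound for $\sP_t^0(G)$.} Let $X_0=x$ with $|x|<b_0$. Let $\mathscr E$ be the event that the initial ticket and the first $N_2(t)$ tickets of the second flow all have a shock in $(r,2r)$. By \eqref{wald},
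\[
1-\PP(\mathscr E)\le(1+H_2(t))e^{-r}=O(te^{-r}).
\]
Up to time $t-x_1$ the first age is at most $t$, so every such shock is accepted when it is reached. Thus on $\mathscr E$ the second age stays below $2r$ up to time $t-x_1$. In particular, $\sP_t^0(G)=O(te^{-r})$.

\emph{A lower bound for $\sP(G)$.} Again let $|X_0|<b_0$, and consider three successive stages.

(i) \emph{The first flow reaches age $t$ without a renewal, and the second age is then less than $2r$.} We have $p_1=0$ for $\Lambda t_{n-1}<x_1\le t$. So it is enough that $\mathscr E$ occurs and that the initial ticket of the first flow has lifetime greater than $t$ and no shock in $(0,\Lambda t_{n-1}]$. The probability is at least $\frac12\rho(1+t)^{-k}$.

(ii) \emph{Within a further time $(\Lambda-2)t$ the second age reaches $2r$, and the first flow is not renewed.} While $t<x_1\le\Lambda t$ and $x_2<2r$, we have $p_1=p_2=0$, and the flows are independent renewal processes. The current lifetime of the first flow exceeds $\Lambda t$ with probability at least $\Lambda^{-k}$. The second renewal process either reaches age $2r$ or renews within time $2r$. So, by Wald's identity, its mean time to reach age $2r$ is at most
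\[
2r+\frac{\EE\zeta_2}{\bPhi_2(2r)}\le2t+\frac{3^kt}{k-1}=\frac{(\Lambda-2)t}2.
\]
By Markov's inequality, this stage has conditional probability at least $\frac12\Lambda^{-k}$. At its end, $x_2=2r$ and $t<x_1\le(\Lambda-1)t$.

(iii) \emph{The current lifetime of the second flow exceeds $4r$, and the ticket of the first flow has a shock within the next unit of age.} This has conditional probability at least $2^{-k}(1-e^{-1})$. Since $p_2=0$ for $2r\le x_2\le4r$, the second flow then reaches age $4r$. The first flow is renewed at that shock at the latest, because $p_1=1$ there. So the process is in $G$ while the second age runs from $3r$ to $4r$.

The three stages together have probability at least $c_1\rho t^{-k}$. They take time at most $\Lambda t$, of which at least $r$ is spent in $G$.

Now run the stationary process. For $0\le j<\lfloor t/b_0\rfloor$, let $\mathscr E_j$ be the event that $|X_{jb_0}|<b_0$ and that the three stages follow from time $jb_0$. These events are disjoint: on $\mathscr E_j$, by stage (i), the first age is at least $b_0$ at all times $j'b_0$ with $j<j'<\lfloor t/b_0\rfloor$. Therefore
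\[
(\Lambda+1)t\,\sP(G)=\EE\int_0^{(\Lambda+1)t}\one\{X_s\in G\}\,\dd s\ge r\,\lfloor t/b_0\rfloor\cdot\tfrac12c_1\rho t^{-k}.
\]
Since $r=t^{1/k}$, we get $\sP(G)\ge c_2\rho t^{-\alpha}\ge c_2n\chi(t)t^{-\alpha}$.

\emph{Comparison.} We have $\sP_t^0\{|x|>t\}=0$, and $\sP\{|x|>t\}=\theta(t)$ by Lemma~\ref{age}. Testing on the set $G\cup\{|x|>t\}$, we obtain
\[
\|\sP_t^0-\sP\|-\theta(t)\ge c_2n\chi(t)t^{-\alpha}-O(te^{-r}).
\]
As $te^{-r}=o(t^{-1-\alpha})$, the upper limit is infinite. The last assertion follows because the left side is at most $\|\sP_t^0-\sP^{<t}\|$, and because $2k-2>\alpha$ in \eqref{pair}.
\end{proof}

\begin{remark}
The exponent cannot be increased under the moment condition $\EE\zeta_i^k<\infty$ either. To see this, apply Theorem~\ref{sharp} with a value slightly greater than $k$.
\end{remark}

\subsection{About the dependence on the number of flows}
Suppose that all flows have the same $\Phi$ and $M$, and the same initial age. Then $b$, $h$ and $c$ can be chosen independently of $m$. Further, $A=O(m)$, $\varkappa=\varkappa_1^m$ for some $\varkappa_1>0$, and $B=O(\varkappa^{-k-2})$. So $K=e^{O(m)}$, while the main term of \eqref{c2} is linear in $m$. The familiar bistability of mean-field systems shows that the exponential growth is real.

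\begin{theorem}\label{dim}
For every $m$ there is a process with $1\le\lambda_i\le24$ such that, for $x'=(1,\dots,1)$ and all $t>0$,
\[
\|\sP_t^0-\sP_t^{x'}\|\ge1-2(12t+1)e^{-m/8}.
\]
Consequently, for large $m$, any constant for which the inequality in \eqref{mainineq} holds at both $0$ and $x'$ is at least $\frac14(e^{m/8}/100)^\alpha$.
\end{theorem}
\begin{proof}
Let $\mathscr H$ be the set of states in which at least $m/2$ ages are less than $1/6$. Put $\lambda_i=24$ on $\mathscr H$ and $\lambda_i=1$ outside it. That is, $\Phi_i$ is standard exponential, $M_i(\dd s)=23\,\dd s$ and $p_i=\one_{\mathscr H}$. Let $I_j=((j-1)/12,j/12]$.

Start from $0$, and let $X^+$ be the process with the same tickets and $p_i\equiv1$. It consists of independent Poisson flows of rate 24, and $X=X^+$ as long as $X^+$ stays in $\mathscr H$. During $I_1$ all ages are less than $1/6$. A flow renewed in $I_j$ has age less than $1/6$ throughout $I_{j+1}$, and such a renewal has probability $1-e^{-2}>3/4$. By Hoeffding's inequality, $X^+$ is outside $\mathscr H$ at some time of $I_{j+1}$ with probability at most $e^{-m/8}$. Hence $\sP_t^0(\mathscr H)\ge1-(12t+1)e^{-m/8}$.

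Starting from $x'$, compare in the same way with independent Poisson flows of rate 1. A flow of age less than $1/6$ at some time of $I_j$ has been renewed in $I_{j-2}\cup I_{j-1}\cup I_j$, which has probability at most $1/4$. Hence $\sP_t^{x'}(\mathscr H)\le(12t+1)e^{-m/8}$.

This proves the inequality. For $t=e^{m/8}/100$ and large $m$ its right side exceeds $1/2$, while \eqref{mainineq} bounds its left side by $2Kt^{-\alpha}$.
\end{proof}

\section{Application to a reliability system}
Consider $m$ elements, each of which is replaced at once when it fails. An isolated element of age $s$ fails with intensity $k/(1+s)$, where $k>1$. Inside the system it carries an additional load, which depends on the ages of all elements in an arbitrary measurable way. So its failure intensity satisfies
\[
\frac k{1+x_i}\le\lambda_i(x)\le\frac k{1+x_i}+\ell(x_i),
\]
where we assume that $\ell\ge0$ is locally integrable. Lower bounds of this form appear in \cite{Ver}, for two elements with repair periods.

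The system is ergodic, and by \eqref{c2}
\[
\|\sP_t^x-\sP\|\le\frac m{(1+t)^{k-1}}+\frac K{t^{k-1/k}},\qquad t\ge2h.
\]
By Lemma~\ref{age}, $\sP\{x_i\ge t\}=\int_t^\infty w_i(s)(1+s)^{-k}\,\dd s$ with non-increasing $w_i$. Therefore \eqref{c3} shows that the limit
\[
\lim_{t\to\infty}t^{k-1}\|\sP_t^x-\sP\|=\frac1{k-1}\sum_{i=1}^mw_i(\infty)
\]
exists for every load and does not depend on the initial state. By Lemma~\ref{age} it lies between $me^{-q}$ and $m$, where $q=\int_0^\infty\ell(s)\,\dd s\le\infty$. Thus, for an integrable bound $\ell$, the distance is known asymptotically up to the factor $e^q$ without any calculation of the stationary distribution.

\section{Conclusion}
For spread-out lifetimes with tails $O(t^{-k})$, $k>1$, the distance to stationarity equals the stationary probability that some age exceeds $t$, up to an error $Kt^{-(k-1/k)}$. Neither the exponent nor the exponential growth of $K$ in $m$ can be improved in this class. We have not optimized the numerical value of $K$, and we have not treated elements that alternate between work and repair.

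\end{document}
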